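\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Randomized Deferred Acceptance Auctions for Spectrum Reallocation: Constant Approximation on Interval Graphs with $O(\log^* n)$ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized Deferred Acceptance Auctions for Spectrum Reallocation}
\institute{}
\maketitle

\begin{abstract}
We design randomized deferred acceptance auctions for the radio spectrum reallocation problem, in which the stations that keep their rights must fit into $k$ channels. For $n$ stations whose ranges differ by a factor of at most $\gamma$, Kim's auction approximates the optimal welfare within $O(\gamma)$ on interval graphs and $O(\gamma^2)$ on disk graphs, and a standard random classification gives $O(\log\gamma)$. On interval graphs, where one may assume $\gamma\le 2n$, we obtain the ratio $O((\log\log\gamma)^3)$ for every $k$ and a constant ratio for $k\ge 8\log^*\gamma$. On disk graphs, we obtain the ratio $O((\log\gamma)^{\min\{1,C/k\}})$ for an absolute constant $C$. The auctions use no prior, run in polynomial time, and are weakly group strategy-proof for every outcome of their coins. With a single channel, we show that every randomized deferred acceptance auction has ratio $\Omega(\log\log n/\log\log\log n)$ on both graph classes.
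\end{abstract}

\section{Introduction}

Milgrom and Segal~\cite{MS20} developed deferred acceptance (DA) auctions so that the US government could buy back television broadcast rights by a procedure that stations would find simple and safe. The buyer lowers its offers to the stations. A station that turns down an offer leaves the auction, keeps its right, and must be given one of the $k$ remaining channels. These auctions are weakly group (WG) strategy-proof however the offers are chosen, so the design question is how to choose offers that leave the most valuable stations on the air.

Kim~\cite{Kim15} studied this question on geometric interference graphs. If the broadcast ranges differ by a factor of at most $\gamma$, his auction approximates the optimal welfare within $O(\gamma)$ on interval graphs and $O(\gamma^2)$ on disk graphs. He asked whether more complex scoring functions can do better, and how DA auctions compare with other auctions. Two improvements follow from standard tools. Running his auction on one random size class, as in Awerbuch et al.~\cite{ABFR94}, gives the ratio $O(\log\gamma)$. On interval graphs with $n$ stations, the routing algorithms of~\cite{BKV11,AGG07} give a constant ratio once $k=\Omega(\log n)$.

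The obstacle is a lack of information. Before the buyer lets a large station keep a channel, it would like to know the value of the small stations that could use the channel instead. But it sees a bid only when the bidder leaves, and that bidder then occupies the spectrum in question. In this paper, we show that a randomized auction can learn what it needs while occupying very little spectrum.

\paragraph{Our Contributions}
On interval graphs, we give a DA auction with ratio $O((\log\log\gamma)^3)$ for any number of channels. Our main result is that additional channels remove the loss almost at once. With $k\ge8$ channels, the ratio is polynomial in the $\lfloor k/8\rfloor$-times iterated logarithm of $\gamma$, so it is constant for $k\ge 8\log^*\gamma$. Every interval graph has a representation with $\gamma\le 2n$. Hence the number of channels that suffices for a constant ratio drops from $O(\log n)$ to $O(\log^* n)$. The main tool is a procedure that takes prices overestimating the values by a total factor $R$ and, using three channels, reduces this factor to a power of $\log R$.

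On disk graphs, we obtain the ratio $O((\log\gamma)^{\min\{1,C/k\}})$ for an absolute constant $C$, which is constant for $k\ge\log\log\gamma$. The stronger interval bounds, in terms of $n$, also hold on disk graphs if the benchmark must remain feasible when all radii grow by a fixed small percentage.

Finally, with one channel, every randomized DA auction has ratio $\Omega(\log\log n/\log\log\log n)$, even with unlimited computation. So the optimal single-channel ratio on interval graphs is $(\log\log n)^{\Theta(1)}$, while the Vickrey auction is exactly optimal there and runs in polynomial time.

\paragraph{Future Work}
We prove no lower bound for $k\ge2$, and we do not know whether a fixed number of channels suffices for a constant ratio. For $k=1$, the exponent of $\log\log n$ is left between $1$ and $3$. It is also open whether disk graphs admit the interval bounds against the exact optimum. Our constants are large, and we have not tried to optimize them.

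\paragraph{Other Related Work}
Most work on DA auctions concerns selling, where the constraint is on the bidders who stay and any bidder can be sampled by discarding it~\cite{DGR17,FGGS22}. There, the optimal ratio for general downward-closed constraints is $\Theta(\log n/\log\log n)$~\cite{Afs26}. Zhang~\cite{Zha26} showed that obviously strategy-proof mechanisms with clocks in both directions achieve $\Theta(\log\log n/\log\log\log n)$. That mechanism reads the values of excluded bidders, which a DA procurement auction cannot do.

We borrow several ideas. Learning prices over successive rounds appears in Assadi and Singla~\cite{AS19}, and our random offers resemble priority sampling~\cite{DLT07}. We also use exponential prices~\cite{AAP93}, shifted grids~\cite{EJS05}, the Vitali covering argument, and the stopping argument of John and Nirenberg~\cite{JN61}. The enlarged benchmark for disks is a form of the shrinking model of~\cite{ACW15}, and the model in our lower bound is close to that of priority algorithms~\cite{BNR03}.

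\section{Preliminaries}

Let $N$ be a set of $n$ stations with a public interference graph. Station $i$ has a private value $v_i$ in a finite set $B_i$ of nonnegative numbers containing $0$. The stations that keep their rights must be $k$-colorable, where we may assume $k\le n$. Their total value is the welfare, and $\opt$ is its maximum. An auction has \emph{ratio} $\rho$ if its expected welfare is at least $\opt/\rho$ for every value profile.

In an interval (disk) graph, station $i$ has a closed interval $I_i$ (disk $D_i$) with length (radius) in $[1,\gamma]$, and two stations interfere if these intersect. By enlarging the intervals slightly, we assume that their endpoints are distinct. Replacing endpoints by their ranks gives $\gamma\le 2n$.

\paragraph{Deferred Acceptance Auctions}
A DA auction keeps a set $A$ of active stations, initially $N$. It has scores $s_i^A(b_i,b_{N\setminus A})\ge0$ that are nondecreasing in the bid $b_i$. While some score is positive, it rejects the station of highest score, breaking ties by index. Rejected stations keep their rights, and the others are bought at their threshold prices. Every DA auction is strategy-proof and WG-strategy-proof~\cite{MS20}, so we identify bids with values. A \emph{randomized} DA auction is a distribution over DA auctions. Its coins may be published in advance.

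We describe our algorithms by offers. When an active station $i$ is \emph{offered} a price $p>0$, it \emph{exits} if $v_i\ge p$, and otherwise it stays active. An \emph{offer algorithm} makes a finite, adaptive sequence of offers, sees the values of exited stations only, and returns these stations. Through descending offers, it can make the highest bidder of a given set exit, subject to a reserve price. As in~\cite{Kim15}, an algorithm is \emph{DA-implementable} if it returns the rejected set of a DA auction; we require this for each outcome of the coins. The next lemma is a form of the equivalence between DA and clock auctions in~\cite{MS20}.

\begin{lemma}\label{lem:da}
Every offer algorithm is DA-implementable.
\end{lemma}
\begin{proof}
Fix the coins. Given $A$ and $b_{N\setminus A}$, run the algorithm with bid $0$ for the stations in $A$, and number its offers $1,\dots,M$. Let $s_i^A(b_i,b_{N\setminus A})=M+1-j$ if offer $j$ is the first one to $i$ at a price at most $b_i$, and let it be $0$ if there is none. This is nondecreasing in $b_i$. If $N\setminus A$ consists of the first few exits of the true run, the two runs agree up to the next true exit, and that station has the highest score. If there is no further exit, all scores are $0$. \qed
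\end{proof}

\paragraph{Notations}
Each offer is made on a specified channel, which the station receives if it exits. A station is \emph{free} on a channel if it is active and interferes with no station that has exited on that channel. We make offers only to free stations, so all outcomes are feasible. A loop over a geometric sequence of prices runs downward, from above the largest possible bid to below the smallest positive one.

We write $\log x=\max\{2,\log_2x\}$ and $\log^{(j)}$ for its $j$-th iterate, and $\log^*x$ is the least $j\ge1$ with $\log^{(j)}x=2$. For an interval $Q$, $cQ$ is the concentric interval $c$ times as long. A dyadic interval has the form $[a2^s,(a+1)2^s)$ with integers $a,s$. The \emph{cell} of station $i$ is the leftmost dyadic interval $Q_i\subseteq I_i$ with $|I_i|/4<|Q_i|\le|I_i|/2$. Note that $I_i\subseteq7Q_i$.

\section{Radio Spectrum Reallocation on Interval Graphs}

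We give two auctions. The first learns and allocates on the same channel. The second spends some channels on learning prices and the rest on allocation.

\subsection{Main Results}

Let $L=\lceil\log\gamma\rceil+2$, which bounds the number of cell lengths, and let $q=1/(112L)$ and $h=\lceil\log(1/q)\rceil$. Algorithm~\ref{alg:one} lowers a common price in large steps. Before each step, a few \emph{scout} cells receive random offers. An interval that contains much value is then likely to be blocked by a scout before it can exit. The scouts are rare enough that they seldom block anything lying inside them.

\begin{algorithm}[t]
\caption{Auction for One Channel}\label{alg:one}
\begin{algorithmic}[1]
\State Draw $a$ uniformly from $\{0,\dots,h-1\}$
\State Draw $\theta$ uniformly from the powers of two in $[1/(448L),1/16]$
\State Make each cell a scout independently with probability $q$
\For{each price $t=2^{a+hr}$, $r\in\mathbb Z$} \Comment{round $t$}
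 \For{each scout $Q$}
  \State Draw $p$ uniformly from $(0,qt/\theta]$
  \State Offer $p$, in turn, to each station with cell $Q$ that is still free\label{ln:scout}
 \EndFor
 \State Offer $t$ to each station that is still free, by increasing right endpoint\label{ln:common}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Assign each station to a channel independently and uniformly, and run Algorithm~\ref{alg:one} on each channel. This is DA-implementable and has ratio $O((\log\log\gamma)^3)$ on interval graphs for every $k\ge1$.
\end{theorem}
\begin{proof}
(DA-implementability) This follows from Lemma~\ref{lem:da}.

(Approximation) See Section~\ref{sec:one}. \qed
\end{proof}

The second auction works within a bounded \emph{window} of the line, which the endpoints of its stations cut into \emph{slots}. A \emph{price measure} $y$ gives each slot a positive weight. We write $y(I)$ for the weight inside $I$ and $|y|$ for the total. To \emph{stretch} the window by $y$ is to redraw it as $[0,|y|]$, with each slot as long as its weight; this preserves the graph. We say that $y$ \emph{covers} station $i$ if $v_i\le y(I_i)$. A $k$-colorable set of covered stations has value at most $k|y|$.

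Let $V$ be the largest value of an independent set in the window, counting exited stations too. We seek a price measure that covers most of the optimum and is not much larger than $V$. The following lemma, proved in Appendix~\ref{app:refine}, is the main step.

\begin{lemma}\label{lem:refine}
There are a constant $c_0\ge1$ and a polynomial time offer algorithm $\textsc{Refine}(y,\ell)$, using three channels, with the following property. Let $\ell\ge c_0$ be a power of two and $|y|\le2^{\ell/2}V$. Then the algorithm outputs a price measure $y'$ such that:
\begin{enumerate}
\item $|y'|\le\ell^{13}V$ always;
\item for every independent set $O$ of active stations covered by $y$, the members of $O$ that neither exit nor are covered by $y'$ have expected total value at most $c_0V/\ell$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Auction for $k\ge8$ Channels, in One Window of Length $2\gamma$}\label{alg:many}
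\begin{algorithmic}[1]
\State On one channel, make the highest bidder $w$ exit; stop if all bids are $0$
\State $y=v_w\cdot\text{length}$; \ $R=2\gamma$
\For{$\lfloor k/8\rfloor$ rounds, each on three new channels}
 \State $\ell=$ the least power of two that is at least $\max\{2\log R,\,2c_0k^2\}$
 \State $y=\textsc{Refine}(y,\ell)$; \ $R=\ell^{13}$
\EndFor
\State $m=\lfloor k/2\rfloor$; \ $\rho=\lceil(8kR)^{2/m}\rceil$
\For{$m$ rounds, each on one new channel}
 \State Stretch the window by $y$
 \State Offer $y(I_i)/(2\rho)$ to each station $i$ that is still free, by decreasing $y(I_i)$
 \State $S=$ the stations that exit in this round
 \If{$\sum_{w\in S}y(I_w)<|y|/(6\rho)$}
  \State $y=y/(2\rho)+(\text{length restricted to }\bigcup_{w\in S}3I_w)$\label{ln:shrink}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many}
Let $k\ge8$. Cut the line into windows of length $2\gamma$ with a uniformly random offset, and run Algorithm~\ref{alg:many} on the stations contained in each window. This is DA-implementable and has ratio $O\big((\log^{(\lfloor k/8\rfloor)}\gamma)^{13}\big)$ on interval graphs.
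\end{theorem}
\begin{proof}
(DA-implementability) The algorithm uses $1+3\lfloor k/8\rfloor+\lfloor k/2\rfloor\le k$ channels. Its prices depend only on the coins and on exited stations, so Lemma~\ref{lem:da} applies.

(Approximation) See Section~\ref{sec:many}. \qed
\end{proof}

\begin{corollary}
On interval graphs with $k\ge8\log^*\min\{\gamma,2n\}$ channels, a polynomial time randomized DA auction obtains a constant fraction of the optimal welfare in expectation. It is WG-strategy-proof for every outcome of its coins.
\end{corollary}

Bandwidth reallocation~\cite{Kim15} on a path network, with unit demands and uniform capacity $k$, is the same problem, so these bounds apply to it as well.

\subsection{Proof of Theorem~\ref{thm:one} (Approximation)}\label{sec:one}

We first reduce to $k=1$. Retain a station of the optimum if no other optimal station containing its left endpoint is assigned the same channel. This has probability at least $(1-1/k)^{k-1}\ge1/e$, and the retained stations on each channel are independent. So the single-channel optima sum to at least $\opt/e$ in expectation.

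Now let $k=1$, and let $O$ be an optimal set with positive values. For $u\in O$ and a cell $Q$, let $m_{u,Q}$ be the largest value of a station with cell $Q$ whose interval lies in $I_u$, or $0$ if there is none. By optimality, $m_{u,Q}\le v_u$. Put $\sigma_u=\sum_Qm_{u,Q}\ge v_u$.

Each cell contributes to at most one $\sigma_u$. Also, the cells split into $7L$ families in each of which the intervals $7Q$ are disjoint. Hence $\sum_u\sigma_u\le7L\opt$, and the stations with $\sigma_u\le14Lv_u$ carry at least half of $\opt$.

Let $t_u$ be $v_u$ rounded down to a power of two. Call $u\in O$ a \emph{target} if $t_u$ is one of the prices of the algorithm and
\[ v_u/32<\theta\sigma_u\le v_u/16 . \]
Over the choice of $a$ and $\theta$, the targets have expected value $\Omega(\opt/\log^2L)$. Fix $a$ and $\theta$. It remains to show that the expected welfare is an $\Omega(1/\log L)$ fraction of the value of the targets.

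Say that $Q$ \emph{fires inside} $u$ in round $t$ if $Q$ is a scout and its price in that round is at most $m_{u,Q}$. This has probability $\min\{q,\theta m_{u,Q}/t\}$, independently over cells. Let $\lambda=32\ln(8L)$. For a target $u$ and a round $t>t_u$, list the targets $u'$ with $t_{u'}<t$ from left to right. The \emph{run} of $(u,t)$ is the shortest stretch of this list that starts at $u$ and has value at least $\lambda t$, if there is one. A target $u$ is \emph{good} if none of the following events occurs.
\begin{enumerate}
\item An endpoint of $I_u$ lies in $7Q$ for some scout $Q$. This has probability at most $14Lq=1/8$.
\item Some cell fires inside $u$ in a round $t\ge t_u$. This has probability at most $\sum_{t\ge t_u}\theta\sigma_u/t\le4\theta\sigma_u/v_u\le1/4$.
\item For some round $t$ with $t_u<t<\gamma v_u$, the run of $(u,t)$ exists and no cell fires inside any of its members in round $t$.
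\end{enumerate}
For the third event, a member $u'$ of the run has $m_{u',Q}\le v_{u'}<2t/2^h$, so $\theta m_{u',Q}/t\le q$. Thus, for a fixed $t$, no cell fires with probability at most $\exp(-\sum_{u'}\theta\sigma_{u'}/t)\le e^{-\lambda/32}$. There are at most $L$ such rounds, so the event has probability at most $1/8$. Each target is therefore good with probability at least $1/2$.

By the end of round $t_u$, some exited station meets $I_u$, possibly $u$ itself. Charge each good $u$ to the first such station $w$. An interval that meets $I_u$ either contains one of its endpoints or lies inside it. Since the first two events do not occur, $w$ exited in Line~\ref{ln:common}, in a round $t\ge t_u$, and so $v_w\ge t$.

We bound the charge on $w$. At most two charged targets contain an endpoint of $I_w$, and each has value less than $2t$. The others lie strictly inside $I_w$. They have $t_u<t$, since otherwise they would have been offered $t$ before $w$ and exited. There are at most $\gamma$ of them, so those with $v_u\le t/\gamma$ contribute at most $t$.

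Suppose the rest have value at least $\lambda t$, and let $u$ be the leftmost of them. Then the run of $(u,t)$ exists and lies inside $I_w$. As $u$ is good, some station inside $I_w$ has value at least its scout price in round $t$. That station either exits in Line~\ref{ln:scout} or has already been met by an exited station. In both cases $w$ is not free in Line~\ref{ln:common}, a contradiction. The charge on $w$ is thus at most $(\lambda+5)v_w$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:many} (Approximation)}\label{sec:many}

Each station lies inside a window with probability at least $1/2$, so it suffices to treat one window. Let $\opt\ge V$ be its optimum, and fix an optimal set with its $k$ color classes.

The initial $y$ covers every station and has $|y|\le RV$. By Lemma~\ref{lem:refine}, the first loop maintains $|y|\le RV$. Its parameters satisfy $\ell_1=O(k^2+\log\gamma)$ and $\ell_{i+1}\le\max\{52\log\ell_i,4c_0k^2\}$. By induction, $\ell_i\le c_1k^2\log^{(i)}\gamma$ for an absolute constant $c_1$. Since $m\ge4$ and $k^{1/m}=O(1)$,
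\begin{equation}\label{eq:rho}
\rho^2=O\big((\log^{(\lfloor k/8\rfloor)}\gamma)^{13}\big).
\end{equation}

Let $\Gamma$ be the value of the optimal stations that have exited or are covered when the first loop ends. In each round, apply Lemma~\ref{lem:refine} to the active covered members of each color class. The expected total loss is at most $k\cdot k\cdot c_0V/(2c_0k^2)\le\opt/2$. Hence $\Gamma\ge\opt/4$ with probability at least $1/3$. Assume that this holds.

In the second loop, an active covered station stays covered. Indeed, if it receives an offer and does not exit, then $y/(2\rho)$ covers it. If it receives no offer, it meets some $I_w$ with $w\in S$ that is at least as long, so it lies in $3I_w$. Moreover, each round either executes Line~\ref{ln:shrink}, which divides $|y|$ by at least $\rho$, or gains welfare at least $|y|/(12\rho^2)$.

Suppose the final welfare is less than $\Gamma/2$. Then the active covered optimal stations always have value more than $\Gamma/2$, so $|y|>\Gamma/(2k)\ge V/(8k)$ throughout. As $\rho^{m/2}\ge8kR$, Line~\ref{ln:shrink} is executed fewer than $m/2$ times. The other rounds gain at least
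\[ \frac m2\cdot\frac{\Gamma}{24k\rho^2}=\Omega(\opt/\rho^2). \]
So the welfare is $\Omega(\opt/\rho^2)$ in any case, and \eqref{eq:rho} gives the theorem. \qed

\section{Radio Spectrum Reallocation on Disk Graphs}

A family of sets is \emph{laminar} if any two are nested or disjoint. Its intersection graph is an interval graph. We use a laminar family of squares to learn prices, and then allocate with the disks themselves.

\begin{theorem}\label{thm:disk}
There is an absolute constant $C$ such that, for every $k\ge1$, a polynomial time randomized DA auction has ratio $O((\log\gamma)^{\min\{1,C/k\}})$ on disk graphs.
\end{theorem}
\begin{proof}
Kim's auction has constant ratio when the radii differ by a factor of at most two~\cite{Kim15}. Running it on a random class of radii gives $O(\log\gamma)$. It remains to obtain $O((\log\gamma)^{C/k})$ for $k\ge12$, with some $C\ge12$.

(DA-implementability) We give an offer algorithm. Take a randomly shifted dyadic grid. Keep a disk $D_i$ of radius $r$ if it lies in a grid square $Q_i$ with side in $[4r,8r)$, which has probability at least $1/4$. Treat each grid square with side in $[4\gamma,8\gamma)$ separately, and let $\opt$ be the optimum over the disks kept in it. The squares $Q_i$ have at most $L$ different sides.

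Let $T_i$ be the set of squares $Q_j\subseteq Q_i$ that meet $D_i$. If $P\in T_i$, then $D_i$ contains a disk that meets $P$ and has radius one eighth of the side of $P$. By comparing areas, there is a constant $c\ge1$ such that
\begin{equation}\label{eq:pack}
\text{each square lies in $T_i$ for at most $c$ members $i$ of any independent set.}
\end{equation}

Represent the laminar family of the $Q_i$ by intervals $I_i$ of length at least $1$ in a window of length $O(\gamma^2)$. Independent intervals give disjoint disks, so $V\le\opt$. By \eqref{eq:pack}, the optimal set splits into $ckL$ independent sets of intervals. Initialize $y$ as in Algorithm~\ref{alg:many}, and call \textsc{Refine} once with a sufficiently large $\ell=\Theta(kL)$. This uses four channels. Afterward, the optimal stations that have exited or are covered have value $\Gamma$ with $\E\Gamma\ge\opt/2$. Put $\sigma(P)=\max\{y(I_i):Q_i=P\}$. Then $\sum_P\sigma(P)\le R\opt$ for $R=L\ell^{13}$, and $v_i\le\sigma(Q_i)$ for each covered $i$.

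Let $m=8\lfloor(k-4)/8\rfloor\ge k/3$ and $\rho=\lceil(96cR)^{2/m}\rceil\ge2$. Run rounds $t=1,\dots,m$, each on a new channel. A square is \emph{closed} in a round once it lies in $T_w$ for a station $w$ that has exited in that round. If $P$ was closed in $d$ earlier rounds, its price in round $t$ is
\[ \pi_t(P)=\sigma(P)\rho^{8d-t}. \]
By decreasing side of $Q_i$, offer $\pi_t(T_i)=\sum_{P\in T_i}\pi_t(P)$ to each active station $i$ whose square is not closed. The stations that exit in one round have disjoint disks, so the outcome is feasible and Lemma~\ref{lem:da} applies.

(Approximation) Let $W_t$ be the welfare gained in round $t$, $W$ the total welfare, and $|\pi_t|=\sum_P\pi_t(P)$. The squares closed in round $t$ have total price at most $W_t$. Thus $|\pi_{t+1}|\le|\pi_t|/\rho+\rho^7W_t$, and
\[ \sum_{t>m/2}|\pi_t|\le\rho^{-m/2}R\opt+2\rho^7W. \]

Consider a covered station $u$ that never exits, and the rounds $m/2<t\le3m/4$. If $u$ receives an offer in at least $m/8$ of them, then $v_u<\pi_t(T_u)$ in these rounds. Otherwise $Q_u$ is closed in at least $m/8$ of them, and $\pi_t(T_u)\ge\sigma(Q_u)\ge v_u$ for all $t>3m/4$. In both cases $v_u\le\frac8m\sum_{t>m/2}\pi_t(T_u)$. Summing over such optimal stations and using \eqref{eq:pack},
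\[ \Gamma\le W+\frac{8ck}m\sum_{t>m/2}|\pi_t|\le\frac{\opt}4+(1+48c\rho^7)W. \]
Taking expectations, the ratio is $O(\rho^7)=O((kL)^{196/m})=O(L^{588/k})$. \qed
\end{proof}

For $0<\eta\le1$, let $\opt_\eta$ be the optimal welfare when every radius is multiplied by $1+\eta$.

\begin{theorem}
On disk graphs with arbitrary radii, randomized DA auctions approximate $\opt_\eta$ within $O(\eta^{-3}\log(1/\eta))$ times the ratios of Theorems~\ref{thm:one} and~\ref{thm:many} with $\gamma=2n$, for the respective ranges of $k$.
\end{theorem}
\begin{proof}
Let $M=\lceil40/\eta\rceil$ and draw $a$ uniformly from $[0,1)$. Take randomly shifted nested grids with sides $M^{j+a}$, for integers $j$ in the relevant range. For a grid square $Q$ of side $s$, let $Q^\circ$ be the union of those of its $M^2$ subsquares that meet the concentric disk of radius $s/4$. The sets $Q^\circ$ form a laminar family.

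Keep a disk $D_i$ of radius $r$ if some $Q$ has $(1+\eta/4)r\le s/4\le(1+\eta/2)r$ and has its center within $\eta r/4$ of the center of $D_i$. This has probability $\Omega(\eta^3/\log M)$. Since $\sqrt2s/M\le\eta r/4$, the set $Q^\circ$ contains $D_i$ and lies in the enlarged disk. Run the interval auction on the sets $Q^\circ$ of the kept stations. Its outcome is feasible for the disks, and the kept part of the enlarged optimum is feasible for it. \qed
\end{proof}

\section{Lower Bound for a Single Channel}

We show that the doubly logarithmic loss in Theorem~\ref{thm:one} is necessary, up to the exponent.

\begin{theorem}\label{thm:lower}
For $k=1$, there are graphs on at most $n$ stations, each both an interval graph and a disk graph, on which every randomized DA auction has ratio $\Omega(\log\log n/\log\log\log n)$.
\end{theorem}

The stations are the nodes of a rooted tree, and two interfere if one is an ancestor of the other. Nested intervals or disks realize this graph. Each node has a public weight in $(0,1]$. Its value is this weight if it is \emph{live}, and $0$ otherwise. A \emph{probing algorithm} tests nodes adaptively and must collect each live node that it tests. The collected nodes must be independent.

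\begin{lemma}\label{lem:probe}
For every DA auction, some probing algorithm collects exactly the live nodes that the auction rejects.
\end{lemma}
\begin{proof}
Score each active node as if it were live, unless it is known not to be, and stop if all scores are $0$. Otherwise take the node of highest score. If it is known not to be live, reject it. If it is untested, test it, and reject it if it is live. Then repeat. Scores are nondecreasing in the bid, so each rejected node also has the highest true score, with the same tie-breaking. \qed
\end{proof}

A \emph{hard tree} is a weighted tree with a distribution over live sets under which every probing algorithm collects expected weight at most $1$. Its \emph{gap} is the expected optimum. The next lemma is proved in Appendix~\ref{app:amplify}.

\begin{lemma}\label{lem:amplify}
Let $r\ge2$. If there is a hard tree with $n$ nodes and gap $g\in[1,r]$, then there is one with $(rn)^{O(r^3)}$ nodes and gap at least $g+1/4$.
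\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower}]
A single live node of weight $1$ is a hard tree with gap $1$. At most $4r$ applications of Lemma~\ref{lem:amplify} give a hard tree with gap at least $r$ and $\log\log n=O(r\log r)$. By Lemma~\ref{lem:probe}, every randomized DA auction has expected welfare at most $1$ under its distribution. So its ratio is at least $r$. \qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

Algorithm~\ref{alg:refine} has two passes. The first samples cells and spreads each value it finds over a neighborhood. This detects value that is shared among many stations. The second pass finds the stations whose values stand out from this estimate. Such a station contains little optimal value in much smaller bids, so it can exit safely. All implicit constants below are absolute, and $\ell$ is sufficiently large.

\begin{algorithm}[t]
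\caption{$\textsc{Refine}(y,\ell)$}\label{alg:refine}
\begin{algorithmic}[1]
\State Stretch the window by $y$, and take the cells of the stretched intervals
\State $f(z)=2^{-\ell}$ for all $z\in\mathbb R$
\For{each cell $Q$, by decreasing length} \Comment{first pass}
 \State Flip a coin with heads probability $\ell^{-3}$
 \If{heads, and $f<4$ on $Q$}
  \State Among the stations with cell $Q$ that are free on channel 1,
  \Statex \hspace{4.5em} make the highest bidder $w$ exit, with reserve price $\int_Qf$
  \State If $w$ exits, add $v_w/|Q|$ to $f$ on the dyadic $\hat Q\supseteq Q$ of length $\ell^3|Q|$
 \EndIf
\EndFor
\State $y_1=$ the price measure with density $f$; \ $y'=\ell^9y_1$
\For{each price $t=\ell^{5r}$, $r\in\mathbb Z$} \Comment{second pass}
 \State Use channel 2 if $r$ is even, and channel 3 otherwise
 \For{each station $i$, by increasing right endpoint}
  \State If $i$ is free and $\ell^4y_1(I_i)\le t$, offer it $t$
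  \State If $i$ exits, add $\ell^5t$ to $y'$ on the last slot of $I_i$
 \EndFor
\EndFor
\State \Return $y'$, with each weight rounded up to a power of two
\end{algorithmic}
\end{algorithm}

The final rounding keeps the numbers short over repeated calls. The exits on each channel have total value at most $V$. Hence $|y_1|\le2^{-\ell}|y|+\ell^3V$, and
\[ |y'|\le2(\ell^9|y_1|+2\ell^5V)\le\ell^{13}V. \]
This proves the first part.

For the second part, fix $O$. Its members satisfy $v_u\le|I_u|<4|Q_u|$, and we may assume $v_u>0$. Their cells are distinct, so their coins are independent. Call $u\in O$ \emph{sampled} if the coin of $Q_u$ is heads, and \emph{hit} if $u$ is not free on channel 1 just before this coin is flipped.

When $Q$ is processed, $f$ is constant on $\hat Q$, because all earlier updates were on dyadic intervals that are at least as long. If $u$ is sampled and not hit, then $f\ge4$ on $Q_u$, or $v_u$ is below the reserve price, or a station of value at least $v_u$ exits. In each case,
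\begin{equation}\label{eq:seen}
y_1(I_u)\ge v_u .
\end{equation}

\begin{claim}
The hit members of $O$ have expected value $O(V/\ell)$.
\end{claim}
\begin{proof}
Call a cell \emph{armed} if heads would cause an exit when it is processed, and \emph{used} if an exit does occur. If $u$ is hit, then $I_u$ meets $7Q$ for a used cell with $|Q|\ge|Q_u|$, so $I_u\subseteq15Q$. Let $Z(z)$ be the number of armed cells $Q$ with $z\in15Q$. We show that $Z$ is rarely large.

Choose $z$ uniformly from $[0,2^a)$, where $|y|\le2^a<2|y|$. Fix $s\le a$. Condition on the coins of the cells longer than $2^s$, and on the dyadic interval $P\ni z$ of length $2^s$. This determines the contribution of these longer cells to $Z(z)$.

Each cell length contributes at most $15$. So the cells with $|P|/\ell^3<|Q|\le|P|$ contribute at most $45\log\ell$. If a shorter cell has $15Q$ meeting $P$, then $\hat Q\subseteq3P$. A used cell at least doubles $f$ on $\hat Q$, starting from a value below $4$. Thus each point lies in $\hat Q$ for at most $\ell+2$ used cells. Since an armed cell is used with probability $\ell^{-3}$, the expected contribution of the shorter cells is at most
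\[
\frac{15}{|P|}\,\E\sum_{Q\text{ armed}}|Q|=\frac{15}{|P|}\,\E\sum_{Q\text{ used}}|\hat Q|\le45(\ell+2),
\]
where both sums range over the shorter cells with $\hat Q\subseteq3P$. The cells of length at most $2^s$ therefore contribute at most $D=45(\log\ell+\ell+2)$ in conditional expectation.

Reveal the lengths in decreasing order, and stop when the count first reaches $j(2D+15)$. It exceeds this number by at most $15$. By Markov's inequality, it then reaches $(j+1)(2D+15)$ with probability at most $1/2$. So for $Z_0=\ell(2D+15)=O(\ell^2)$,
\[ \int_0^{|y|}\Pr[Z(z)\ge Z_0]\,dz\le2^{-\ell}\cdot2|y|. \]

For fixed $z$, one of the first $Z_0$ armed cells with $z\in15Q$ is used with probability at most $Z_0/\ell^3$. Spread each $v_u$, $u\in O$, uniformly over $I_u$. This gives density at most $1$ and total mass at most $V$. The expected hit value is thus at most $Z_0V/\ell^3+2^{1-\ell}|y|=O(V/\ell)$. \qed
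\end{proof}

Call $u\in O$ \emph{lost} if it neither exits nor is covered by $y'$. For a lost $u$, let $t$ be the price of the second pass with $t\le v_u<\ell^5t$. We have $\ell^4y_1(I_u)\le t$, since otherwise $\ell^9y_1$ covers $u$. So $u$ is not free when its turn comes at price $t$. If it met a station that had exited earlier at this price, it would contain that station's last slot and be covered. Hence $u$ meets a station $w$ that exited on the same channel at a price $t_w\ge\ell^{10}t$. We charge $u$ to $w$, and note that
\begin{equation}\label{eq:charge}
v_u<t_w/\ell^5,\qquad y_1(I_w)\le t_w/\ell^4 .
\end{equation}

Divide $O$ into classes with values in $[2^c,2^{c+1})$, $c\in\mathbb Z$, and list each class from left to right. Call $u$ \emph{regular} if every stretch of $j\ge\ell^4$ consecutive members of its class that starts at $u$ has at least $j/(2\ell^3)$ sampled members. By the Chernoff bound, $u$ fails to be regular with probability at most $\sum_{j\ge\ell^4}e^{-j/(8\ell^3)}=O(1/\ell)$. So the irregular members have expected value $O(V/\ell)$.

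Now consider the regular stations charged to $w$. At most two contain an endpoint of $I_w$, and they contribute at most $2t_w/\ell^5$. For the others, in each class $c$ that occurs, take the stretch from the leftmost of them to the last member of the class inside $I_w$. If the stretch has fewer than $\ell^4$ members, its value is at most $\ell^42^{c+1}$. By \eqref{eq:charge}, these bounds sum to at most $4t_w/\ell$ over the classes. Otherwise, the value of the stretch is at most $4\ell^3$ times the value of its sampled members.

By \eqref{eq:seen} and \eqref{eq:charge}, the members of $O$ inside $I_w$ that are sampled and not hit have value at most $t_w/\ell^4$. Let $H_w$ be the value of those that are both sampled and hit. The regular stations charged to $w$ then have value at most
\[ 9t_w/\ell+4\ell^3H_w . \]

Finally, $\sum_wt_w\le2V$, and each $u$ lies inside at most two stations that exit in the second pass. Whether $u$ is hit is decided before its coin is flipped. So $\E\sum_wH_w$ is at most $2\ell^{-3}$ times the expected hit value. By the claim, the lost stations have expected value $O(V/\ell)$. \qed

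\section{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}

We place a prize at a new root. Below it, we stack many layers of copies of the given tree $F$, in such a way that all layers together are worth little. With probability $1/2$, one random layer is made much richer. Any test that tends to detect this layer also tends to find a live node when no layer is rich, and so forfeits the prize.

\paragraph{Construction}
Given a live set of $F$, the \emph{excess} of a node is the optimum of its subtree minus the sum of the optima of its children's subtrees. Excesses are nonnegative. Their sum over a subtree is the optimum of that subtree, which is at most $n$. Set
\[
\delta=\frac1{20r},\quad K=\frac{2g}\delta,\quad \ell=\Big\lceil\frac K\delta\Big\rceil,\quad s=\Big(\frac\delta{\ell n}\Big)^2,\quad s_j=\delta s^j,\quad D=\Big\lceil\frac{Kn}s\Big\rceil .
\]
Layer $0$ is the root, which has weight $1$ and is always live. For $j=1,\dots,\ell$, attach $D$ copies of $F$, with weights scaled by $s_j$, as new child subtrees of every node of layer $j-1$. These copies form layer $j$. The tree has $(rn)^{O(r^3)}$ nodes.

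The \emph{flat} distribution is drawn layer by layer, starting from $\mu(\text{root})=\delta$. Each copy attached to a node $e$ of layer $j-1$ is switched on independently with probability $p_e=\mu(e)/(Dgs_j)$. A copy that is on draws its own live set from the distribution of $F$, and $\mu$ is the scaled excess within this copy. A copy that is off has no live nodes and has $\mu=0$. Since $\mu(e)\le ns_{j-1}$, we have $Kp_e\le1$.

The \emph{rich} distribution chooses $J$ uniformly from $\{1,\dots,\ell\}$. It draws the layers before $J$ in the same way, uses the probabilities $Kp_e$ in layer $J$, and switches off all later layers. The new tree uses each of the two distributions with probability $1/2$.

\paragraph{The Optimum}
Consider the flat distribution. Let $M_j$ be the sum of $\mu$ over layer $j$. For $e$ in layer $j-1$, let $Y_e$ be its sum over the copies attached to $e$. Given the earlier layers, $Y_e$ has mean $\mu(e)$ and variance at most $ns_j\mu(e)$. In particular, $\E M_j=\delta$. The expected number of copies that are on in layer $j$ is $\delta/(gs_j)\le s^{-j}$, so layer $j-1$ has at most $ns^{1-j}$ nodes with $\mu>0$ in expectation. By the Cauchy--Schwarz inequality,
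\begin{equation}\label{eq:fluct}
\E\sum_{e\text{ in layer }j-1}|Y_e-\mu(e)|\le\sqrt{ns_j\cdot\delta\cdot ns^{1-j}}=\delta^2/\ell .
\end{equation}
Hence $\E|M_j-\delta|\le\delta^2$ for all $j$.

Put mass $\mu(e)$ on each node of layer $\ell$, and mass $\max\{0,\mu(e)-Y_e\}$ on each node of layers $1,\dots,\ell-1$. By induction from the last layer, each of these nodes $e$, together with its attached copies and their descendants, carries mass at least $\mu(e)$. So the subtree of each live node other than the root carries at least the weight of that node. By \eqref{eq:fluct}, the expected optimum below the root is at most $\delta+\delta^2\le2\delta$. The same bound holds for layers $1,\dots,J-1$ of the rich distribution.

Under the rich distribution, different copies in layer $J$ do not interfere, and their optima sum to $K\delta=2g$ in expectation. Under the flat distribution, the root is worth $1$. The expected optimum is therefore at least $g+1/2$.

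\paragraph{The Algorithm}
Fix a deterministic probing algorithm. It can test the root only before it has found a live node. Let $T$ be the set of nodes that it tests before the root when all of these tests fail. Let $\mathcal E$ be the event that it does not collect the root. This is the event that $T$ contains a live node, or the sure event if the root is never tested. Write $1-\alpha$ and $1-\beta$ for the probabilities of $\mathcal E$ under the flat and rich distributions.

We claim that $\alpha\le\beta+\delta$. This is clear if $\mathcal E$ is sure. Otherwise, let $d_j$ be the flat probability that $j$ is the first layer in which $T$ has a live node. Multiplying the probabilities of independent events by $K\ge1$ multiplies the probability of their union by at most $K$. Applying this to the copies in layer $J$ gives
\[ 1-\beta\le\frac1\ell\sum_{j=1}^\ell\Big(\sum_{i<j}d_i+Kd_j\Big)\le1-\alpha+\delta . \]

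Next, we bound the weight collected in layer $J$ under the rich distribution. Such weight is collected only on $\mathcal E$. Condition on the history $\mathcal H$, consisting of $J$ and the earlier layers. For a copy $F'$ in layer $J$ attached to $e$, let $\mathcal E_{F'}\subseteq\mathcal E$ be the event that $T$ has a live node outside $F'$, or the sure event if the root is never tested. This event is independent of the state of $F'$. Once everything outside $F'$ is fixed, the algorithm acts on $F'$ as a probing algorithm. As $F$ is hard, the expected weight collected in $F'$ on $\mathcal E_{F'}$ is at most $Kp_es_J\Pr[\mathcal E\mid\mathcal H]$.

Summed over the copies, this is $(2M_{J-1}/\delta)\Pr[\mathcal E\mid\mathcal H]$, whose expectation is at most $2(1-\beta)+2\delta$. The event $\mathcal E\setminus\mathcal E_{F'}$ holds for at most one copy, which adds at most $ns_1\le\delta$. Counting the root and the other layers as well, the algorithm collects at most
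\[
\tfrac12(\alpha+2\delta)+\tfrac12\big(\beta+2\delta+2(1-\beta)+3\delta\big)\le1+4\delta
\]
in expectation. Dividing all weights by $1+4\delta$ gives a hard tree. Its gap is at least $(g+1/2)/(1+4\delta)\ge g+1/4$, because $g\le r$. \qed

\end{document}
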